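# A short convergence proof for the canonical dual algorithm for linearly constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Fang, Sheu and Wang proposed a canonical dual algorithm for minimizing a quadratic function that is bounded below on a nonempty polyhedron. They showed that it either stops at a Karush–Kuhn–Tucker (KKT) point or decreases the objective strictly, and that its cluster points are KKT points if the dual iterates are bounded. We give a short proof without the condition on the dual iterates. Under the same assumptions on the problem, we also show that an infinite run converges as a whole, at a linear rate. This stronger conclusion is known for the equivalent proximal point method, through the Luo–Tseng error bound and the structure of the KKT set. Our proof needs neither. It completes a square twice, and the only optimization theorem it quotes is the multiplier rule for linear constraints.

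*Keywords:* Quadratic programming; Canonical duality; Proximal point method; Linear convergence

## 1. Introduction

Consider the linearly constrained quadratic program

$$\min\ p(x)=\tfrac12x^TQx+f^Tx\quad\text{s.t.}\quad x\in P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

where $Q$ is a symmetric $n\times n$ matrix with least eigenvalue $\lambda_0$, $A$ is $m\times n$, $f\in\mathbb R^n$ and $b\in\mathbb R^m$. Throughout, $P$ is nonempty. A point $x\in P$ is a *KKT point* if some $\sigma\ge0$ satisfies $\nabla p(x)+A^T\sigma=0$ and $\sigma^T(b-Ax)=0$.

Since (1) is NP-hard [13], many methods aim only at a KKT point. One of them is the iterative canonical-duality-based algorithm (ICDA) of Xing, Fang, Sheu and Wang [19], which uses a fixed parameter $\lambda>\max\{0,-\lambda_0\}$. Their main result [19, Theorem 2] assumes that $p$ is bounded below on $P$. It states that ICDA either stops at a KKT point or produces feasible points with strictly decreasing values. In the latter case, if the dual iterates are bounded, every cluster point is a KKT point. The abstract of [19] announces more, namely convergence of the sequence itself, but the proof there does not show that a cluster point exists. We prove both statements.

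As Lemma 1 shows, ICDA has the same iterates as the proximal point method [17], known for problem (1) also as the proximal DC decomposition algorithm [14]. Linear convergence of that method was obtained by Luo and Tseng [12] and by Cuong, Lim and Yen [5]. Hermans, Themelis and Patrinos [9] allowed inexact steps. These proofs rest on an error bound for the distance to the KKT set and on a description of that set [11]. The same two tools appear in Thieu's recent study [18] of a continuous-time scheme.

A second approach uses Łojasiewicz inequalities [1], whose exponent for quadratic programs was determined in [8,10]. These inequalities are stated near a given point, so the usual convergence theorems assume bounded iterates (see the discussion in [5]).

Our observation is that no such point is needed. If a set of active constraints occurs infinitely often, completing the square gives a Łojasiewicz inequality on the *entire* affine subspace that it defines. The reference value in this inequality is automatically $\lim p(x_k)$. Linear convergence follows at once, before anything is known about boundedness or KKT points. We have not seen this shortcut in the literature. Its ingredients are classical and are credited where they occur.

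Section 2 treats a single step, and Section 3 proves the two convergence theorems. Section 4 contains examples, and Section 5 compares the proof with earlier ones.

## 2. The restricted canonical dual

We use the following textbook consequence of Farkas' lemma [2, Chapter 3].

**Multiplier rule.** *If $z$ minimizes a continuously differentiable function $\varphi$ over $P$, then some $\tau\ge0$ satisfies $\nabla\varphi(z)+A^T\tau=0$ and $\tau^T(b-Az)=0$.*

Fix $\lambda>\max\{0,-\lambda_0\}$, so that $H=Q+\lambda I$ is positive definite. Given $x_k\in\mathbb R^n$, put $g_k=Qx_k+f$. The restricted canonical dual problem of [19] is to maximize

$$d_k(\sigma)=p(x_k)-\sigma^T(b-Ax_k)-\tfrac12(g_k+A^T\sigma)^TH^{-1}(g_k+A^T\sigma)$$

over $\sigma\ge0$. We have dropped a constant $-\lambda\mu_k$, which comes from an auxiliary ball constraint in [19] and does not affect the maximizers. The primal point associated with $\sigma$ is

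$$u_k(\sigma)=x_k-H^{-1}(g_k+A^T\sigma).$$

**Lemma 1.** *The function $d_k$ attains its maximum over $\sigma\ge0$. For every maximizer $\sigma$, the point $u_k(\sigma)$ is the minimizer over $P$ of*

$$\varphi_k(x)=p(x)+\tfrac\lambda2\|x-x_k\|^2,$$

*and $\sigma^T(b-Au_k(\sigma))=0$.*

**Proof.** We have $\varphi_k(x_k+y)=p(x_k)+g_k^Ty+\frac12y^THy$. Completing the square gives, for all $x$ and $\sigma$,

$$\varphi_k(x)-d_k(\sigma)=\tfrac12\big(x-u_k(\sigma)\big)^TH\big(x-u_k(\sigma)\big)+\sigma^T(b-Ax).\tag{2}$$

Since $H$ is positive definite, $\varphi_k$ has a unique minimizer $z$ over $P$. At $x=z$, both terms on the right of (2) are nonnegative for every $\sigma\ge0$. The multiplier rule for $\varphi_k$ says that both vanish for some $\sigma\ge0$. Hence the maximum of $d_k$ is attained and equals $\varphi_k(z)$, and both terms vanish at every maximizer. $\square$

Lemma 1 is an instance of convex quadratic programming duality [6].

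## 3. The iterative scheme and its convergence

In this notation, ICDA reads as follows.

**Step 0.** Choose $\lambda>\max\{0,-\lambda_0\}$ and any $x_0\in\mathbb R^n$, feasible or not. Put $k=0$.

**Step 1.** Take any maximizer $\sigma^k$ of $d_k$ over $\sigma\ge0$. Put $x_{k+1}=u_k(\sigma^k)$ and $y_k=x_{k+1}-x_k$.

**Step 2.** If $y_k=0$, return $x_k$. Otherwise increase $k$ by one and repeat Step 1.

The first theorem contains [19, Theorem 2]. It needs no bound on $\{\sigma^k\}$ or on $p$. Its limit argument is the standard one for majorization methods, as in Razaviyayn, Hong and Luo [16, Theorem 1].

**Theorem 1.** *Let $P\ne\emptyset$. Then ICDA is well defined and $x_k\in P$ for $k\ge1$. Either it stops at a KKT point of (1), or $p(x_1)>p(x_2)>\cdots$ and every cluster point of $\{x_k\}$ is a KKT point of (1).*

**Proof.** By Lemma 1, $\sigma^k$ exists, $x_{k+1}\in P$, and

$$p(x_{k+1})+\tfrac\lambda2\|y_k\|^2\le p(x)+\tfrac\lambda2\|x-x_k\|^2\qquad(x\in P).\tag{3}$$

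Taking $x=x_k$ gives

$$\tfrac\lambda2\|y_k\|^2\le p(x_k)-p(x_{k+1})\qquad(k\ge1),\tag{4}$$

which is the strict decrease.

Let $x^*\in P$ be the returned point or a cluster point. Then

$$p(x^*)\le p(x)+\tfrac\lambda2\|x-x^*\|^2\qquad(x\in P).$$

For a returned point this is (3). For a cluster point, use $p(x^*)\le p(x_{k+1})$ in (3) and let $x_k\to x^*$ along a subsequence. Thus $x^*$ minimizes the right-hand side over $P$. That function has gradient $\nabla p(x^*)$ at $x^*$, so the multiplier rule shows that $x^*$ is a KKT point. $\square$

For convergence of the whole sequence, we complete one more square.

An *active subspace* is the affine subspace defined by imposing, as equations, the constraints active at some point of $P$. It is $\mathbb R^n$ if none is active. There are at most $2^m$ active subspaces. For such a subspace $F$, let $\nabla_Fp$ be the orthogonal projection of $\nabla p$ onto the directions of $F$. The *eigenvalues on $F$* are those of the Hessian of $p|_F$ in orthonormal coordinates.

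Let $\gamma$ be the least positive eigenvalue that occurs on any active subspace. If none occurs, put $\gamma=\infty$ and $1/\gamma=0$.

The next lemma is a form of the familiar gradient inequality for quadratic forms (compare [7, Lemma 3.1]). The sequence in it may be unbounded.

**Lemma 2.** *Suppose that an active subspace $F$ contains points $z_j$ with $\nabla_Fp(z_j)\to0$ and $p(z_j)\to p^*$. Then*

$$p(x)-p^*\le\frac1{2\gamma}\|\nabla_Fp(x)\|^2\qquad\text{for all }x\in F.$$

**Proof.** Choose orthonormal coordinates $t_i$ on $F$ that diagonalize the Hessian, so that

$$p=a+\sum_i\left(\tfrac12h_it_i^2+\beta_it_i\right).$$

The components of $\nabla_Fp$ are $r_i=h_it_i+\beta_i$. If $h_i=0$, then $r_i=\beta_i$ is constant and tends to $0$ along $\{z_j\}$, so $\beta_i=0$. Completing the remaining squares gives

$$p=c+\sum_{h_i\ne0}\frac{r_i^2}{2h_i}$$

for a constant $c$. Passing to the limit along $\{z_j\}$ shows that $c=p^*$. Now discard the terms with $h_i<0$ and use $h_i\ge\gamma$ in the others. $\square$

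**Theorem 2.** *Let $p$ be bounded below on $P\ne\emptyset$, and suppose that ICDA does not stop. Then $\{x_k\}$ converges to a KKT point $x^*$ of (1). With $\theta=\lambda/(\lambda+\gamma)<1$, we have $\|x_k-x^*\|=O(\theta^{k/2})$ and, for all sufficiently large $k$,*

$$p(x_{k+1})-p(x^*)\le\theta\,\big(p(x_k)-p(x^*)\big).$$

**Proof.** By (4) and the lower bound, $p(x_k)$ decreases to a finite limit $p^*$ and $y_k\to0$. Put $e_k=p(x_k)-p^*$.

Let $F_k$ be the active subspace at $x_{k+1}$. The definition of $x_{k+1}$ can be rewritten as

$$\nabla p(x_{k+1})+A^T\sigma^k=-\lambda y_k.$$

By Lemma 1, $\sigma^k$ is supported on the constraints active at $x_{k+1}$. Hence $A^T\sigma^k$ is orthogonal to the directions of $F_k$, and

$$\|\nabla_{F_k}p(x_{k+1})\|\le\lambda\|y_k\|\to0.\tag{5}$$

There are finitely many active subspaces, so for all large $k$ the subspace $F_k$ is one that occurs infinitely often. By (5), Lemma 2 applies to it, using the points $x_{j+1}$ with $F_j=F_k$. Together with (5) and (4), this gives

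$$e_{k+1}\le\frac{\lambda^2}{2\gamma}\|y_k\|^2\le\frac\lambda\gamma\,(e_k-e_{k+1}).\tag{6}$$

Thus $e_{k+1}\le\theta e_k$ for all large $k$. By (4), $\|y_k\|\le\sqrt{2e_k/\lambda}=O(\theta^{k/2})$. Summing the geometric series shows that $x_k$ converges to a point $x^*$ at the stated rate, and $p(x^*)=p^*$. By Theorem 1, $x^*$ is a KKT point. $\square$

Two devices in this proof have earlier sources. Projecting onto a face to remove the multiplier is the polyhedral case of the projection formula in [3]. Chen, Pan and Qi [4] use such a face-by-face reduction to compute local Łojasiewicz exponents on the sphere. Combining a gradient inequality with sufficient decrease, as in (6), goes back to Polyak [15].

## 4. Examples

**Example 1** (the dual iterates may be unbounded). Minimize $\frac12(\xi_1^2+\xi_2^2)$ subject to $\xi_2\le0$ and $-\xi_2\le0$, starting from $x_0=(1,0)^T$. Then $x_k=(\rho^k,0)^T$ with $\rho=\lambda/(\lambda+1)$. Every $(s,s)^T$ with $s\ge0$ maximizes $d_k$, so $\sigma^k=(k,k)^T$ is an admissible choice. The cluster point assertion of [19] does not cover this run, while Theorems 1 and 2 do.

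Here $\gamma=1$ and $\theta=\rho$. The objective contracts by $\rho^2$, so $\theta$ is an upper bound and need not be the exact factor.

**Example 2** (Theorem 2 needs the lower bound). Minimize $-\xi$ subject to $\xi\ge0$, starting from $x_0=0$. Then $x_k=k/\lambda$, which diverges.

**Example 3** (problem E2 of [19]). The feasible set is a box, and $Q$ is diagonal with ten entries $-1$ and ten entries $1$. Each active subspace fixes some of the coordinates, so $\gamma=1$. From any starting point, ICDA therefore stops at a KKT point or converges to one with $\theta=\lambda/(\lambda+1)$.

## 5. Discussion and concluding remarks

The case $\gamma=\infty$ gives finite termination. For $Q=0$ this is a classical property of the proximal point method [17].

**Corollary 1.** *If $Q$ is negative semidefinite and $p$ is bounded below on $P\ne\emptyset$, then ICDA stops at a KKT point after finitely many steps.*

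**Proof.** Here $\gamma=\infty$. In an infinite run, (6) would give $e_{k+1}\le0$ for large $k$, whereas strict decrease gives $e_{k+1}>0$. So the algorithm stops, and Theorem 1 applies. $\square$

This covers problem E3 of [19]. Theorem 2 also bears on the questions raised at the end of [19] about the rate and the choice of $\lambda$. The number $\gamma$ does not depend on $\lambda$, so for finite $\gamma$ the bound $\theta$ improves as $\lambda$ decreases. This agrees with the experiments in [5,19]. We do not estimate the index from which the contraction holds, and the limit need not be a local or global minimizer.

We close by stating what has been simplified.

*The cluster point statement.* The proof in [19] differentiates the dual function and establishes weak duality with a ball-constrained problem. It then invokes an attainment theorem for quadratic programs, analyzes the KKT system of the dual, sums the squared steps and takes a limit of multipliers. Here identity (2) and inequality (3) replace all of this. Once (3) is available, the remaining lines are those of [16], and we claim no improvement on them.

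*Convergence of the whole sequence.* This is where the argument is simpler than the best earlier proofs known to us. The proofs in [5,9,12] take three facts as input:

1. the KKT set is nonempty;
2. the distance to that set is at most a constant times the projected gradient residual, whenever the residual is small;
3. KKT points with different objective values are uniformly separated.

They then follow the KKT points nearest to the iterates in order to reach an inequality like (6). Lemma 2, which only diagonalizes one symmetric matrix, replaces the three facts and the auxiliary sequence. It also makes the rate explicit. The existence of a KKT point and the boundedness of the iterates both come out as conclusions.
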